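\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{corr}

\title{\textbf{Predicting as Well as the Best Mixture of Linear Regressions\\ in Time $\exp(\tilde O(1/\sqrt{\epsilon}))$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

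\begin{document}
\maketitle

\begin{abstract}
In the non-realizable setting, a mixture of $k$ linear regressions predicts a list of $k$ labels and pays the smallest squared error on the list. For bounded data in $\R^d$, Ghosh, Mazumdar, Pal and Sen (2022) showed how to come within $\epsilon$ of the best mixture in time $\exp(\tilde O(k^2d/\epsilon^2))$, provided the optimal clusters are large and well conditioned. We reach the same loss, with lists of the same length, in time $d\cdot\exp(\tilde O(1/\sqrt\epsilon))$. The exponent depends on neither $k$ nor $d$, and boundedness is the only assumption. For every fixed $k\ge2$ the time is $d\cdot 2^{O(1/\sqrt\epsilon)}$, and we prove a matching lower bound for statistical query algorithms. The entries of our lists are non-linear functions of the covariates. This is necessary: when linear functions must be returned, we show that time $2^{O(k/\epsilon)}$ per data entry suffices, and that under Gap-ETH time $2^{\Omega(1/\epsilon)}$ is required already for $k=2$. The algorithm also trades examples for time, and for fixed $k$ it gets below this barrier with polynomially many examples.
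\end{abstract}

\section{Introduction}

Mixture models describe data that come from several sub-populations. Their basic supervised form is the mixture of linear regressions \cite{deveaux}, in which each label is produced by one of $k$ unknown linear functions of the covariates. Most of the literature assumes that the data follow this model and asks for its parameters.

Ghosh, Mazumdar, Pal and Sen \cite{gmps} dropped that assumption and treated a mixture as a predictor. Given the covariates, the predictor announces $k$ values and pays the smallest of the $k$ squared errors, called the \emph{min-loss}. Exact minimization of this loss is NP-hard \cite{yi}. The main theorem of \cite{gmps}, Theorem 4.7, gives an additive approximation. Suppose that the data and the optimal parameters are bounded, and that each optimal cluster holds an $\alpha$ fraction of the data and has second-moment matrix at least $\lambda_{\min}I$. Then trying every partition of a sub-sample of size $\tilde O(\epsilon^{-2}k^2(\alpha/\lambda_{\min})(d+\log(k/\delta)))$ achieves excess loss $\epsilon$ with probability $1-2\delta$. The running time is exponential in this size.

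How fast can one predict as well as the best mixture? There are two obstacles. First, the min-loss has a kink wherever two components tie, and approximating a kink within $\epsilon$ takes polynomials of degree about $1/\epsilon$. This suggests a running time of $2^{\Theta(1/\epsilon)}$ at best. Second, the loss couples all $k$ components, which suggests a factor $k$ in the exponent. In this paper we remove both obstacles by letting the learner choose the $k$ entries of its list freely.

\subsection{Summary of Contributions}

\noindent\textbf{A smooth surrogate for the min-loss:} We construct a function that exceeds the min-loss by at most $\epsilon$ and is never below the loss of a suitable random $k$-list. Its frequencies, summed over all $k$ components, are only $\tilde O(1/\sqrt\epsilon)$. This is the main new ingredient. (Section \ref{sec:sur}.)

\smallskip
\noindent\textbf{A faster sub-sampling algorithm:} For every bounded distribution we achieve excess min-loss $\epsilon$ in time
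\[
d\cdot\exp\Big(O\big(\epsilon^{-1/2}\min\{k,\ \log k\,\log(1/\epsilon)\}\big)\Big).
\]
No condition on cluster sizes, eigenvalues, separation or initialization is needed. For fixed $k$, the same algorithm can be run with $\mathrm{poly}(1/\epsilon)$ examples in time $d\cdot2^{O(1/(\epsilon\log(1/\epsilon)))}$. (Section \ref{sec:alg}.)

\smallskip
\noindent\textbf{Lower bounds:} For each fixed $k\ge2$, statistical query learners need complexity $2^{\Omega(1/\sqrt\epsilon)}$, whatever form their output takes. So our exponent is optimal in that model. As a benchmark, we also treat algorithms that must return linear functions, as the one in \cite{gmps} does. On $n$ data points, time $nd\,2^{O(k/\epsilon)}$ suffices for them, and Gap-ETH rules out time $2^{o(1/\epsilon)}\mathrm{poly}(n,d)$. (Section \ref{sec:low}.)

\subsection{Related Work}

The closest work is \cite{gmps}. Its Rademacher bound (Theorem 3.1 there), combined with exhaustive search over partitions, already gives the dimension-free exponent $\tilde O(k^2/\epsilon^2)$. Later papers on the non-realizable setting \cite{gm,ghosh} prove that alternating minimization and EM converge up to an error floor, given a good initial point. Exact minimization takes time $n^{O(dk^2)}$ under genericity assumptions \cite{lauer}. Algorithms for data generated by a mixture, from \cite{yi} to the recent \cite{polymlr}, do not apply to arbitrary labels. The sample complexity of list regression is studied in \cite{ps}.

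Several of our tools are borrowed. The boosting loop is that of \cite{ttv,hkrr}. The way we turn its stopping condition into a loss guarantee is the loss outcome indistinguishability argument of \cite{lossoi}; see \cite{zhao} for calibration with respect to decisions and \cite{gorss} for real labels. Random Fourier features are due to \cite{rr}. Approximation by complex exponentials with small total coefficient was recently used for agnostic learning of compositions of halfspaces \cite{comp}. Resolving each variable only as finely as necessary is an idea familiar from variable-time search \cite{amb}.

Speeding up learning by leaving the comparison class is also an established idea \cite{sss,dls}. For a bounded ReLU it gives time $2^{O(1/\epsilon)}$ \cite{gkkt}, and Gap-ETH separates this from learners that stay in the class \cite{gkmr}. Reductions from noisy parity to agnostic learning appear in \cite{kkms}, and the counting argument for parities is from \cite{kearns,bfjkmr}.

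\section{Problem Formulation}

Let $\cD$ be any distribution on pairs $(x,y)\in\R^d\times\R$ with $\|x\|\le1$ and $|y|\le1$. Throughout, $k\ge2$, $0<\epsilon\le1/4$ and $0<\delta\le1/2$.

\begin{definition}
A \emph{$k$-list} is a non-empty set $T$ of at most $k$ reals. Its min-loss on the label $y$ is $\cL(y,T)=\min_{c\in T}(y-c)^2$. A \emph{$k$-list predictor} $\bar h$ maps each $x$ to a $k$-list, and its risk is $L(\bar h)=\E_{\cD}\,\cL(y,\bar h(x))$.
\end{definition}

We compete with the best mixture of $k$ linear functions:
\[
L(\theta_1,\dots,\theta_k)=\E_{\cD}\min_{j\in[k]}(y-\ip{x}{\theta_j})^2,\qquad
L^*=L(\theta_1^*,\dots,\theta_k^*)=\min_{\|\theta_j\|\le1}L(\theta_1,\dots,\theta_k).
\]
A learner draws independent examples from $\cD$ and must output a $k$-list predictor with $L(\bar h)\le L^*+\epsilon$. It is \emph{proper} if its output consists of $k$ linear functions.

If $\cD$ is uniform on a dataset, then $L$ is the empirical objective of \cite{gmps}, and drawing examples is sub-sampling with replacement. The bounds $|y|\le b$, $\|x\|\le R$, $\|\theta_j^*\|\le w$ assumed there reduce to ours by rescaling, with $\epsilon$ replaced by $\epsilon/\max\{b,wR\}^2$. Our running times count arithmetic operations on reals, including Gaussian draws and elementary functions.

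If $k\ge\epsilon^{-1/2}$, the midpoints of $k$ equal subintervals of $[-1,1]$ form a list with loss at most $\epsilon$ on every label. Our algorithm therefore only has to handle $k<\epsilon^{-1/2}$.

\section{A Smooth Surrogate for the Min-Loss}\label{sec:sur}

\begin{definition}
A real function $f$ on $\R^m$ has \emph{bandwidth} $D$ and \emph{weight} $W$ if $f(r)=\int e^{i\ip{\omega}{r}}\,d\mu(\omega)$ for a complex measure $\mu$ that is supported on $\{\|\omega\|_1\le D\}$ and has total variation at most $W$.
\end{definition}

In the next theorem, $r$ stands for the vector of predictions of the $k$ components.

\begin{theorem}\label{thm:sur}
Let $0<\eta\le1/8$ and $2\le k\le1/\eta$. There are functions $F_y$ on $\R^k$, for $y\in[-1,1]$, with bandwidth and weight
\[
D=O\big(\eta^{-1}\min\{k,\ \log k\,\log(1/\eta)\}\big),\qquad W=(\log(1/\eta))^{O(k)},
\]
that have the following property. For every $r\in[-1,1]^k$ there is a random $k$-list $T_r\subset[-1,1]$ such that
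\begin{equation}\label{eq:sandwich}
\E\,\cL(y,T_r)\ \le\ F_y(r)\ \le\ \min_{j\in[k]}(y-r_j)^2+4\eta^2\qquad\text{for all }y\in[-1,1].
\end{equation}
\end{theorem}

The surrogate need not be within $O(\eta^2)$ of the min-loss. It may be much smaller at some labels, as long as a single random list, chosen without knowledge of $y$, does equally well.

\smallskip
\noindent\textit{Proof Sketch:} Adding centered noise of size $\eta$ to each $r_j$ raises the expected min-loss by at most $\eta^2$. It also smooths the loss to bandwidth $O(1/\eta)$ in each coordinate, which gives $D=O(k/\eta)$.

To remove the factor $k$, we express the loss through the probabilities that the list misses an interval $J$. A component at distance $u$ from $J$ only needs bandwidth about $1/u$. The sum of these bandwidths is $\tilde O(1/\eta)$ unless the components are denser than $1/\eta$ on some stretch next to $J$. In that case there are enough components on the stretch to replace them by a grid of spacing $\eta$, and the new list meets $J$. The expensive terms can then be discarded. The proof is in Appendix \ref{app:sur}.

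\section{Algorithm in the Non-Realizable Setting}\label{sec:alg}

\subsection{Sub-Sample Algorithm with Random Frequencies}

Append the coordinate $\sqrt{1-\|x\|^2}$ to $x$ and a zero to each $\theta_j^*$, so that $\|x\|=1$. Fix a grid $Y\subset[-1,1]$ of $M=O(1/\epsilon)$ points such that every label $y$ is within $\epsilon/32$ of its nearest grid point $\bar y$. Write $e_u$, $u\in Y$, for the standard basis of $\R^Y$, and $\Pi$ for the Euclidean projection onto the probability simplex.

The algorithm maintains a model $\nu$ that assigns to each $x$ a probability vector $\nu(x)\in\R^Y$. Let $\bar h_\nu(x)\subset[-1,1]$ be a $k$-list $T$ minimizing $\sum_u\nu(x)_u\,\cL(u,T)$, with ties broken by a fixed rule. This is a one-dimensional $k$-means problem, which dynamic programming solves in time $\mathrm{poly}(M)$. Define
\[
c_\nu(x)=\big(\cL(u,\bar h_\nu(x))\big)_{u\in Y}\in[0,4]^Y,\qquad
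\corr_\nu(f)=\E\,\ip{e_{\bar y}-\nu(x)}{f(x)},
\]
where $f$ is any bounded function with values in $\R^Y$.

Take $D$ and $W\ge1$ from Theorem \ref{thm:sur} with $\eta=\sqrt\epsilon/4$. Given a parameter $s\ge1$, put
\[
\tau=\frac{\epsilon\,e^{-s/2}}{48MW},\quad
K=\lceil\tau^{-2}\rceil,\quad
G=\Big\lceil\frac{e^{D^2/s}}{\tau^2}\log\frac{2K}\delta\Big\rceil,\quad
m=\Big\lceil\frac4{\tau^2}\log\frac{20KMG}{\delta}\Big\rceil .
\]

\begin{algorithm}[h]
\caption{List prediction by sub-sampling and random frequencies}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\nu(x)$ be uniform on $Y$ for all $x$.
\FOR{at most $K$ rounds}
\STATE Draw $m$ fresh examples, and $G$ fresh vectors $g\sim\cN(0,sI_{d+1})$.
\STATE Form the tests $c_\nu/(4\sqrt M)$ and, for all $u\in Y$ and all drawn $g$, $\pm e_u\cos\ip gx$ and $\pm e_u\sin\ip gx$.
\STATE Estimate $\corr_\nu(f)$ for each test $f$ by its average on the $m$ examples.
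\STATE If no estimate exceeds $2\tau$, return $\bar h_\nu$.
\STATE Otherwise pick a test $f$ whose estimate exceeds $2\tau$, and set $\nu(x)\leftarrow\Pi(\nu(x)+\tau f(x))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The model is stored as its sequence of updates. To evaluate it at $x$, we replay the updates at that single point.

\subsection{Theoretical Guarantees}

The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $k<\epsilon^{-1/2}$ and $s\ge1$, and put
\[
\kappa=\min\{k,\ \log k\,\log(1/\epsilon)\},\qquad \Lambda=e^s\,\epsilon^{-1}(\log(1/\epsilon))^k .
\]
For every $\cD$, with probability at least $1-\delta$, Algorithm \ref{alg} returns a $k$-list predictor $\bar h$ with $L(\bar h)\le L^*+\epsilon$. It draws $\Lambda^{O(1)}\log(1/\delta)$ examples and runs in time
\[
d\cdot\Lambda^{O(1)}\cdot\exp\Big(O\Big(\frac{\kappa^2}{s\,\epsilon}\Big)\Big)\cdot\log^2(1/\delta).
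\]
The predictor is deterministic and can be evaluated in time $d\,\Lambda^{O(1)}$. All implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor}
Excess min-loss $\epsilon$ can be achieved with probability $1-\delta$
\begin{enumerate}
\item[(a)] for every $k$, in time $d\cdot\exp(O(\kappa/\sqrt\epsilon))\log^2(1/\delta)$, and hence also in time $d\cdot\exp(O(\epsilon^{-1/2}\log^2(1/\epsilon)))\log^2(1/\delta)$;
\item[(b)] for fixed $k$, from $\mathrm{poly}(1/\epsilon)\log(1/\delta)$ examples in time $d\cdot2^{O(1/(\epsilon\log(1/\epsilon)))}\log^2(1/\delta)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison]
Relative to \cite[Theorem 4.7]{gmps}, part (a) lowers the exponent from $\tilde O(k^2d/\epsilon^2)$ to $\tilde O(1/\sqrt\epsilon)$ and removes the conditions on $\alpha$ and $\lambda_{\min}$. It also holds directly for the population risk and makes no pass over a full dataset. There are two costs. The output is improper, which Proposition \ref{prop:proper} shows to be unavoidable under Gap-ETH. The number of examples in (a) is exponential in $\kappa/\sqrt\epsilon$, like the running time; part (b) is the option when examples are scarce.
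\end{remark}

\noindent\textit{Proof Sketch:} Under the model $\nu$, the list $\bar h_\nu(x)$ is at least as good as any random list. By \eqref{eq:sandwich}, it is therefore at least as good as the surrogate of the optimal mixture. We transfer both sides of this comparison from the model to the true labels. The test $c_\nu$ transfers the loss of $\bar h_\nu$. The surrogate is a combination of waves $e^{i\ip\zeta x}$ with $\|\zeta\|\le D$. If one of these waves correlates with the residual, then a random frequency detects it with probability about $e^{-D^2/s}$, at the price of a factor $e^{-s/2}$ in the correlation. The proof is in Appendix \ref{app:alg}.

\section{Lower Bounds}\label{sec:low}

We begin with the benchmark for proper learners. Gap-ETH \cite{dinur,mr}, in its randomized form, asserts the following for some constant $\gamma>0$. Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, it takes time $2^{\Omega(N)}$ to tell whether the formula is satisfiable or every assignment violates a $\gamma$ fraction of its clauses.

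\begin{proposition}\label{prop:proper}
Let $\cD$ be uniform on $n$ given points. Vectors with $L(\theta_1,\dots,\theta_k)\le L^*+\epsilon$ can be found with probability $1-\delta$ in time $nd\,2^{O(k/\epsilon)}\log(1/\delta)$. Under Gap-ETH they cannot be found in time $2^{o(1/\epsilon)}\mathrm{poly}(n,d)$, even for $k=2$. As in \cite{gmps}, the norms of the output vectors are unrestricted.
\end{proposition}

Thus, for $k=2$, both parts of Corollary \ref{cor} are faster than any proper learner can be under Gap-ETH.

Next we allow arbitrary outputs. A \emph{statistical query} (SQ) learner \cite{kearns} accesses $\cD$ only by asking for expectations of functions $\psi(x,y)\in[-1,1]$. Each answer may be wrong by up to a tolerance $\tau$.

\begin{theorem}\label{thm:sq}
There is an absolute constant $c>0$ with the following property. Let $N=\lfloor\sqrt{c/(k^3\epsilon)}\rfloor\ge1$ and $d\ge N+2$. Suppose that an SQ learner makes $Q$ queries of tolerance $\tau$ and, for every $\cD$, outputs with probability at least $1/2$ a $k$-list predictor of risk at most $L^*+\epsilon$. Then
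\[
Q/\tau^2+16/\epsilon^2\ \ge\ 2^{N-1}.
\]
\end{theorem}

Algorithm \ref{alg} uses its examples only to estimate bounded expectations, so it is an SQ learner. Hence, for each fixed $k\ge2$ and large $d$, the optimal value of $Q/\tau^2$ is $2^{\Theta(1/\sqrt\epsilon)}$ as $\epsilon\to0$.

The same construction applies outside the SQ model. In the \emph{$q$-sparse noisy parity} problem one sees pairs $(v,\sigma)$, where $v\in\{0,1\}^N$ is drawn from a fixed distribution on vectors with at most $q$ ones. In the \emph{null} case $\sigma$ is an independent uniform bit. In the \emph{planted} case $\sigma$ is $\ip av\bmod2$ for a secret $a\in\{0,1\}^N$, flipped independently with probability $1/100$.

\begin{theorem}\label{thm:lpn}
Let $1\le q\le N$ and $\epsilon\le c/(k^3qN)$. Suppose that a learner in dimension $N+2$ succeeds with probability $3/4$ from $n$ examples, and that training and prediction take time $t$. Then the two cases can be distinguished with probability $2/3$ from $n+O(\epsilon^{-2})$ examples, in time $(n+t)\,\mathrm{poly}(1/\epsilon)$.
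\end{theorem}

\begin{remark}[The trade-off]
Fix $k$ and let $\log(1/\epsilon)\le s\le\epsilon^{-1/2}$. Take $q=\Theta(s)$ and $N=\Theta(1/(s\epsilon))$. Theorem \ref{thm:main} then corresponds to $2^{O(q)}$ parity examples and time $2^{O(N)}$, the cost of trying every secret. An exponent of $(s\epsilon)^{-0.99}$ at the same sample size would solve these parity problems in time $2^{O(N^{0.99})}$. This is evidence, though not a proof, that the whole trade-off is nearly optimal.
\end{remark}

\noindent\textit{Proof Sketch:} We build a label distribution for which the lists $\{t-1,t+1\}$ are almost equally good for all small $t$. It is the average of two distributions, which favor $t$ at even and at odd multiples of $\eta$, respectively, by a margin of order $\eta^2$. The parity bit selects one of the two. A linear function that knows the secret always lands on a favored multiple, and it obeys the norm bound when $\eta\approx1/\sqrt{qN}$. The proofs are in Appendix \ref{app:low}.

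\section{Conclusion}

On arbitrary bounded data, one can predict as well as the best mixture of $k$ linear regressions in time $d\cdot\exp(\tilde O(1/\sqrt\epsilon))$. For fixed $k$ the exponent is $\Theta(1/\sqrt\epsilon)$ in the SQ model. Two questions remain for growing $k$. We do not know whether the logarithms in Theorem \ref{thm:sur} are necessary. We also do not know whether the factor $k^{-3/2}$ can be removed from the exponent in Theorem \ref{thm:sq}.

\begin{thebibliography}{99}\small
\bibitem{amb} A. Ambainis. Quantum search with variable times. \emph{Theory of Computing Systems}, 2010.
\bibitem{bfjkmr} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
\bibitem{dls} A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.
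\bibitem{deveaux} R. De Veaux. Mixtures of linear regressions. \emph{Computational Statistics \& Data Analysis}, 1989.
\bibitem{dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
\bibitem{ghosh} A. Ghosh. Expectation maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842.
\bibitem{gm} A. Ghosh, A. Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. ICML, 2024.
\bibitem{gmps} A. Ghosh, A. Mazumdar, S. Pal, R. Sen. On learning mixture of linear regressions in the non-realizable setting. ICML, 2022. arXiv:2205.13166.
\bibitem{gkkt} S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.
\bibitem{gkmr} S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS, 2021.
\bibitem{lossoi} P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
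\bibitem{gorss} P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645.
\bibitem{hkrr} U. H\'ebert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem{kkms} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{lauer} F. Lauer. On the complexity of switching linear regression. arXiv:1510.06920.
\bibitem{mr} P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
\bibitem{ps} C. Pabbaraju, S. Sarmasarkar. A characterization of list regression. arXiv:2409.19218.
\bibitem{rr} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
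\bibitem{sss} S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 2011.
\bibitem{ttv} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
\bibitem{yi} X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. ICML, 2014.
\bibitem{zhao} S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. NeurIPS, 2021.
\bibitem{polymlr} \emph{Learning mixtures of linear regressions in polynomial time.} arXiv:2612.50967.
\bibitem{comp} \emph{Subexponential-time agnostic learning of halfspace compositions.} arXiv:2612.42369.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs from Section \ref{sec:sur}}\label{app:sur}

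We first show how to replace crowded components by a grid without lengthening the list.

\begin{lemma}\label{lem:thin}
For every $z\in\R^k$ there is a $k$-list $T(z)$ with the following property. If a closed interval $J$ of length at least $\eta$ is disjoint from $T(z)$, then $J$ contains no $z_j$, and
\[
\#\{j:\dist(z_j,J)\le u\}\le4u/\eta+12\qquad\text{for all }u\ge0 .
\]
\end{lemma}

\begin{proof}
Call a closed interval $I$ with endpoints in $\eta\Z$ \emph{crowded} if $\#\{j:z_j\in I\}\ge2|I\cap\eta\Z|$. There are finitely many crowded intervals. Let $U$ be their union, and put
\[
T(z)=(U\cap\eta\Z)\cup\{z_j:z_j\notin U\}.
\]
Take a minimal family of crowded intervals with union $U$. It covers each point at most twice, because among three intervals with a common point one lies in the union of the other two. Summing over this family gives
\[
2|U\cap\eta\Z|\le\sum_I\#\{j:z_j\in I\}\le2\,\#\{j:z_j\in U\}.
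\]
Hence $1\le|T(z)|\le k$.

Suppose that $J=[a,b]$ has length at least $\eta$ and meets a crowded interval $I$. Then $J$ contains an endpoint of $I$, or $J\subseteq I$. In both cases $J$ contains a point of $I\cap\eta\Z\subseteq T(z)$. So if $J$ is disjoint from $T(z)$, it is disjoint from $U$, and therefore contains no $z_j$.

For such a $J$, the smallest interval with endpoints in $\eta\Z$ that contains $[a-u,a]$ has at most $u/\eta+3$ grid points. It meets $J$, so it is not crowded, and it contains $z_j$ for at most $2u/\eta+6$ indices. The same holds for $[b,b+u]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sur}]
Write $J_{y,t}=[y-t,y+t]$. For any list $T$, let $T'$ be obtained by clipping its entries to $[-1,1]$. For $|y|\le1$,
\begin{equation}\label{eq:layer}
\cL(y,T')\le\min\{4,\cL(y,T)\}=\int_0^22t\,\mathbf 1\{T\cap J_{y,t}=\emptyset\}\,dt .
\end{equation}
Let $\xi$ be a symmetric random variable of variance at most $1$, and let $z_j=r_j+\eta\xi_j$ with independent copies $\xi_j$. Put $V_J(r)=\prod_j\PP(z_j\notin J)$. By \eqref{eq:layer},
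\begin{equation}\label{eq:noise}
\int_0^22t\,V_{J_{y,t}}(r)\,dt\le\E\min_j(y-z_j)^2\le\min_j(y-r_j)^2+\eta^2 .
\end{equation}
If $\xi$ has an integrable characteristic function $\phi$, Fourier inversion gives, for $\sigma>0$,
\begin{equation}\label{eq:inv}
\PP(u+\sigma\xi\notin J_{y,\rho})=1-\frac1\pi\int_{\R}\frac{\sin\rho\omega}{\omega}\,\phi(\sigma\omega)\,e^{i\omega(u-y)}\,d\omega .
\end{equation}
Restrict this integral to $|\omega|\le B$. The right side is then a real function of $u$ with bandwidth $B$ and weight $2+\log(1+\rho B)$, since $|\sin(\rho\omega)/\omega|\le\min\{\rho,1/|\omega|\}$. When functions of separate variables are multiplied, their bandwidths add and their weights multiply.

We give two constructions. The theorem follows by taking the one with the smaller bandwidth.

\medskip
\noindent\textbf{Bandwidth $O(k/\eta)$.} Let $\xi$ have the Jackson density $\frac3{2\pi}(\sin u/u)^4$. Its variance is $3/4$, and $\phi$ vanishes outside $[-4,4]$. Let $F_y(r)$ be the left side of \eqref{eq:noise}, and let $T_r=\{z_1,\dots,z_k\}'$. Then \eqref{eq:sandwich} follows from \eqref{eq:layer} and \eqref{eq:noise}. By \eqref{eq:inv}, $F_y$ has bandwidth $4k/\eta$ and weight $4(2+\log(1+8/\eta))^k$.

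\medskip
\noindent\textbf{Bandwidth $O(\eta^{-1}\log k\log(1/\eta))$.} Define $\beta\ge1$ by $e^{-\beta^2/2}=\eta^4/32$. Let $\xi$ be a standard Gaussian clipped to $[-\beta,\beta]$, and let $T_r=T(z)'$, with $T(z)$ from Lemma \ref{lem:thin}. Put $H=\lceil\log_4k\rceil$ and $\eta_l=4^l\eta$.

\smallskip
\emph{Step 1: a non-negative decomposition by scale.} Fix $J=J_{y,t}$ with $0\le t\le2$. Let $J_0=J$, and let $J_l=\{u:\dist(u,J)\le2\beta\eta_l\}$ for $1\le l\le H$. For $0\le l\le H$ define
\[
P_l(u)=\PP(u+\eta_l\xi\notin J_l),\qquad \Delta_l=P_l-P_{l+1},\qquad\text{with }P_{H+1}=0 .
\]
Since $|\xi|\le\beta$, we have $P_l(u)=1$ when $\dist(u,J)>3\beta\eta_l$ and $l\le H$. For $l\ge1$ we have $P_l(u)=0$ when $\dist(u,J)\le\beta\eta_l$. Thus $P_{l+1}(u)>0$ forces $P_l(u)=1$, so every $\Delta_l$ is non-negative. Moreover, $\Delta_l(u)>0$ forces $P_{l+1}(u)<1$, so
\begin{equation}\label{eq:supp}
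l<H\ \text{ and }\ \Delta_l(u)>0\quad\Longrightarrow\quad\dist(u,J)\le12\beta\eta_l .
\end{equation}
As $\sum_l\Delta_l=P_0$, we can expand $V_J(r)=\sum_{l_1,\dots,l_k}\prod_j\Delta_{l_j}(r_j)$. Call a tuple $(l_1,\dots,l_k)$ \emph{cheap} if $\sum_j4^{-l_j}\le65\beta H$. Let $S_J(r)$ be the sum over cheap tuples only. Then $0\le S_J\le V_J$.

\smallskip
\emph{Step 2: cheap tuples suffice.} We claim that
\begin{equation}\label{eq:void}
\PP(T(z)\cap J=\emptyset)\le S_J(r)\qquad\text{when }t\ge\eta/2 .
\end{equation}
This is clear if the left side is zero. Otherwise fix an outcome $z$ with $T(z)\cap J=\emptyset$, and consider any tuple whose term in $V_J(r)$ is positive. If $l_j=l<H$, then \eqref{eq:supp} and $|z_j-r_j|\le\beta\eta$ give $\dist(z_j,J)\le13\beta\eta_l$. By Lemma \ref{lem:thin}, at most $52\beta4^l+12\le64\beta4^l$ indices have $l_j=l$. Therefore
\[
\sum_j4^{-l_j}\le64\beta H+k4^{-H}\le65\beta H .
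\]
Every positive term is thus cheap, and $S_J(r)=V_J(r)$. Lemma \ref{lem:thin} also gives $\PP(T(z)\cap J=\emptyset)\le V_J(r)$, which proves \eqref{eq:void}.

\smallskip
\emph{Step 3: limiting the bandwidth.} Define $\tilde P_l$ from $P_l$ by replacing $\xi$ with an unclipped Gaussian and then restricting \eqref{eq:inv} to $|\omega|\le\beta/\eta_l$. The first change causes an error of at most $e^{-\beta^2/2}$. The second causes an error of at most $\frac2\pi\int_\beta^\infty e^{-u^2/2}\,du/u\le e^{-\beta^2/2}$. Put $\tilde P_{H+1}=0$ and $\tilde\Delta_l=\tilde P_l-\tilde P_{l+1}$. Then $|\tilde\Delta_l-\Delta_l|\le\eta^4/8$.

The function $\tilde\Delta_l$ has bandwidth $\beta/\eta_l$. The half-length of $J_l$ is at most $2+2\beta\eta_l$, so $\tilde\Delta_l$ has weight $4+2\log(1+2\beta/\eta+2\beta^2)=O(\log(1/\eta))$.

Define $\tilde S_J$ like $S_J$, with $\tilde\Delta_l$ in place of $\Delta_l$. It is a sum of at most $(H+1)^k$ terms, all indexed by cheap tuples. So it has bandwidth $65\beta^2H/\eta=O(\eta^{-1}\log k\log(1/\eta))$ and weight $(\log(1/\eta))^{O(k)}$. Using $\Delta_l\ge0$, $\sum_l\Delta_l\le1$ and $H+1\le k\le1/\eta$, we get
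\begin{align*}
|\tilde S_J(r)-S_J(r)|
&\le\sum_{l_1,\dots,l_k}\Big[\prod_j\big(\Delta_{l_j}(r_j)+\eta^4/8\big)-\prod_j\Delta_{l_j}(r_j)\Big]\\
&\le\big(1+(H+1)\eta^4/8\big)^k-1\ \le\ e^{\eta^2/8}-1\ \le\ \eta^2/4 .
\end{align*}

\smallskip
\emph{Step 4: the surrogate.} Put $F_y(r)=2\eta^2+\int_0^22t\,\tilde S_{J_{y,t}}(r)\,dt$. It has the required bandwidth and weight, and
\[
\eta^2\ \le\ F_y(r)-\int_0^22t\,S_{J_{y,t}}(r)\,dt\ \le\ 3\eta^2 .
\]
The left inequality of \eqref{eq:sandwich} follows from \eqref{eq:layer} and \eqref{eq:void}, since the range $t<\eta/2$ contributes at most $\eta^2/4$. The right inequality follows from $S_J\le V_J$ and \eqref{eq:noise}.
\end{proof}

\section{Proofs from Section \ref{sec:alg}}\label{app:alg}

We use a standard change of measure.

\begin{lemma}\label{lem:shift}
If a set has probability $p$ under $\cN(\zeta,sI)$, then it has probability at least $p^2e^{-\|\zeta\|^2/s}$ under $\cN(0,sI)$.
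\end{lemma}

\begin{proof}
The likelihood ratio has second moment $e^{\|\zeta\|^2/s}$ under $\cN(0,sI)$. Apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:search}
Let $(x,\psi)$ be a random pair with $\|x\|=1$ and $|\psi|\le1$, and let $A(\zeta)=\E[\psi\,e^{i\ip\zeta x}]$. Suppose that $|A(\zeta)|\ge12\tau e^{s/2}$ for some $\|\zeta\|\le D$. Then $g\sim\cN(0,sI)$ satisfies $|A(g)|>6\tau$ with probability at least $36\tau^2e^{-D^2/s}$.
\end{lemma}

\begin{proof}
Let $g'\sim\cN(\zeta,sI)$. Since $\|x\|=1$, we have $\E A(g')=e^{-s/2}A(\zeta)$, and so $\E|A(g')|\ge12\tau$. As $|A|\le1$, this gives $\PP(|A(g')|>6\tau)\ge6\tau$. Now apply Lemma \ref{lem:shift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Good rounds.} Condition on the history before a round, so that $\nu$ is fixed. For $u\in Y$ let
\[
A_u(\zeta)=\E\big[(\mathbf 1\{\bar y=u\}-\nu(x)_u)\,e^{i\ip\zeta x}\big].
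\]
Call the round \emph{good} if both of the following hold.
\begin{enumerate}
\item[(i)] Every estimate is within $\tau$ of the true correlation.
\item[(ii)] If $|A_u(\zeta)|\ge12\tau e^{s/2}$ for some $u$ and some $\|\zeta\|\le D$, then some test has true correlation greater than $3\tau$.
\end{enumerate}
There are at most $5MG$ tests. Each satisfies $\|f(x)\|\le1$, so the averaged quantities lie in $[-\sqrt2,\sqrt2]$. By Hoeffding's inequality, (i) fails with probability at most $10MG\,e^{-m\tau^2/4}\le\delta/(2K)$.

If $|A_u(g)|>6\tau$, then the real or imaginary part of $A_u(g)$ exceeds $3\tau$ in absolute value. So one of the four tests for $(u,g)$ has correlation greater than $3\tau$. By Lemma \ref{lem:search} and the choice of $G$, (ii) fails with probability at most $\delta/(2K)$. Hence all rounds are good with probability at least $1-\delta$, and we assume this from now on.

\smallskip
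\emph{Termination.} The potential $\E\|e_{\bar y}-\nu(x)\|^2$ is non-negative and starts at $1-1/M<1$. Each update uses a test with $\corr_\nu(f)\ge\tau$. Projection does not increase the distance to $e_{\bar y}$, so the potential drops by at least $2\tau\corr_\nu(f)-\tau^2\ge\tau^2$. There are therefore fewer than $K$ updates, and the algorithm returns.

\smallskip
\emph{Risk.} In the last round every test has correlation at most $3\tau$. In particular,
\begin{equation}\label{eq:cal}
\corr_\nu(c_\nu)\le12\tau\sqrt M\le\epsilon/4 .
\end{equation}
By (ii), $|A_u(\zeta)|<12\tau e^{s/2}$ for all $u$ and all $\|\zeta\|\le D$.

Let $r(x)=(\ip x{\theta_j^*})_{j\in[k]}$ and $F(x)=(F_u(r(x)))_{u\in Y}$, and let $\mu_u$ be the measure that represents $F_u$. We have $\ip\omega{r(x)}=\ip{\sum_j\omega_j\theta^*_j}x$, and $\|\sum_j\omega_j\theta_j^*\|\le\|\omega\|_1\le D$ on the support of $\mu_u$. Hence
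\begin{equation}\label{eq:acc}
|\corr_\nu(F)|=\Big|\sum_{u\in Y}\int A_u\Big(\sum_j\omega_j\theta_j^*\Big)\,d\mu_u(\omega)\Big|\le12\tau e^{s/2}MW=\epsilon/4 .
\end{equation}
The list $\bar h_\nu(x)$ is optimal for $\nu(x)$. So for every $x$, the left inequality of \eqref{eq:sandwich} gives
\[
\ip{\nu(x)}{c_\nu(x)}\le\sum_u\nu(x)_u\,\E\,\cL(u,T_{r(x)})\le\ip{\nu(x)}{F(x)},
\]
where the expectation is over the random list. Combine this with \eqref{eq:cal}, \eqref{eq:acc}, the right inequality of \eqref{eq:sandwich}, and $4\eta^2=\epsilon/4$:
\[
\E\,\cL(\bar y,\bar h_\nu(x))\le\E F_{\bar y}(r(x))+\epsilon/2\le\E\min_j(\bar y-\ip x{\theta_j^*})^2+3\epsilon/4 .
\]
For lists and labels in $[-1,1]$, the min-loss is $4$-Lipschitz in the label. Replacing $\bar y$ by $y$ thus changes each of the two outer expectations by at most $\epsilon/8$. This proves $L(\bar h_\nu)\le L^*+\epsilon$.

\smallskip
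\emph{Resources.} We have $1/\tau=\Lambda^{O(1)}$ and $D^2=O(\kappa^2/\epsilon)=O(\epsilon^{-2})$. So the number of examples is $Km=\Lambda^{O(1)}\log(1/\delta)$, and $G=\Lambda^{O(1)}e^{D^2/s}\log(1/\delta)$. Evaluating $\nu$ and $\bar h_\nu$ at one point costs $O(K(d+\mathrm{poly}(M)))$. A round needs $m$ such evaluations and $O(mG(d+M))$ further operations. The stated bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume $k<\epsilon^{-1/2}$, so that $\kappa\le\log^2(1/\epsilon)$. For (a), take $s=\kappa/\sqrt\epsilon$. We need $k\log\log(1/\epsilon)=O(s)$. This is clear if $\kappa=k$, and otherwise it follows from $k<\epsilon^{-1/2}$. Thus $\Lambda=e^{O(s)}$, and also $\kappa^2/(s\epsilon)=s$. For (b), take $s=\log(1/\epsilon)$.
\end{proof}

\section{Proofs from Section \ref{sec:low}}\label{app:low}

\begin{proof}[Proof of Proposition \ref{prop:proper}]
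\emph{Upper bound.} Stack the optimal vectors into $\theta^*\in\R^{kd}$, so that $\|\theta^*\|^2\le k$. If $\theta\sim\cN(\theta^*,\frac\epsilon2I)$, then $\E L(\theta)\le L^*+\epsilon/2$, as in the second inequality of \eqref{eq:noise}. Since $L^*\le1$, Markov's inequality gives $\PP(L(\theta)\le L^*+\epsilon)\ge\epsilon/4$. By Lemma \ref{lem:shift}, the same event has probability at least $(\epsilon/4)^2e^{-2k/\epsilon}$ under $\cN(0,\frac\epsilon2I)$. It suffices to return the best of $\lceil16\epsilon^{-2}e^{2k/\epsilon}\log(1/\delta)\rceil$ draws from that distribution.

\smallskip
\emph{Lower bound.} Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints on $(l_1,l_2,w)$ and $(\neg w,l_3,f)$. Here $w$ is a new variable for each clause, and $f$ is a single new variable. Negating all variables preserves these constraints, so we may take $f$ to be false. The two constraints can then be met exactly when the clause holds. Gap-ETH therefore also holds for not-all-equal constraints, and we use $N$ and $\gamma$ for that problem.

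Put $\alpha=N^{-1/2}$. For a constraint on variables $i_1,i_2,i_3$ with signs $s_1,s_2,s_3$, create seven data points:
\[
(e_{i_p},\pm\alpha)\quad(p=1,2,3),\qquad\Big(\tfrac13\textstyle\sum_ps_pe_{i_p},\ \alpha/3\Big).
\]
If $u\in\{\pm1\}^N$ satisfies all constraints, the unit vectors $\pm\alpha u$ have loss zero.

Conversely, take any $\theta_1,\theta_2$, and let $u$ be the sign vector of $\theta_1$. Consider a constraint that $u$ violates, and suppose that its first six points have residuals below $\alpha/4$. On its three coordinates, $\theta_1$ is then within $\alpha/4$ of $\alpha u$, and $\theta_2$ is within $\alpha/4$ of $-\alpha u$. Both predictions at the seventh point exceed $3\alpha/4$ in absolute value, so its residual exceeds $\alpha/4$. Thus every violated constraint has a point of loss at least $\alpha^2/16$. If every assignment violates a $\gamma$ fraction of the constraints, then $L(\theta_1,\theta_2)\ge\gamma/(112N)$. Taking $\epsilon=\gamma/(200N)$ separates the two cases.
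\end{proof}

The two remaining theorems rest on one reduction.

\begin{lemma}\label{lem:red}
There is an absolute constant $c>0$ such that the following holds for $1\le q\le N$ and $\epsilon\le c/(k^3qN)$. There are a number $L_0$ and a randomized map from $q$-sparse parity examples $(v,\sigma)$ to pairs $(x,y)$, with $x$ in the unit ball of $\R^{N+2}$ and $|y|\le1$, such that
\begin{enumerate}
\item[(a)] in the null case, every $k$-list predictor has risk at least $L_0$;
\item[(b)] in the planted case, $L^*\le L_0-2\epsilon$ for every secret.
\end{enumerate}
Both $L_0$ and the map are computable in time $\mathrm{poly}(1/\epsilon)$.
\end{lemma}

\begin{proof}
\emph{Two label distributions.} Let $\eta=1/(10\sqrt{(q+1)(N+1)})$. For $b\in\{0,1\}$ put
\[
Z_b=\eta(2\Z+b)\cap[-1,1],\qquad
U_b(t)=\max\Big\{|t|,\ \max_{u\in Z_b}\frac{1+ut}{\sqrt{1+u^2}}\Big\}.
\]
The function $U_b$ is convex and piecewise linear, and it equals $|t|$ for $|t|\ge1+\sqrt2$. Hence $p_b=U_b''/2$ is a finitely supported probability distribution on $[-3,3]$. The difference $\E_{y\sim p_b}|y-t|-U_b(t)$ is affine in $t$. It equals $-\E y$ for $t\ge3$ and $\E y$ for $t\le-3$. So $p_b$ has mean zero, and $\E_{y\sim p_b}|y-t|=U_b(t)$. We will use the identity
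\begin{equation}\label{eq:tan}
1+t^2-\frac{(1+ut)^2}{1+u^2}=\frac{(t-u)^2}{1+u^2}.
\end{equation}

Let $p=(p_0+p_1)/2$, $U=(U_0+U_1)/2$ and $m_2=\E_py^2\le9$. By \eqref{eq:tan},
\[
1+t^2-U_b(t)^2\ge\min\{1,\dist(t,Z_b)^2/2\}.
\]
Every $t$ is at distance at least $\eta/2$ from $Z_0$ or from $Z_1$. Since $U^2\le(U_0^2+U_1^2)/2$, it follows that $1+t^2-U(t)^2\ge\eta^2/16$. Every $2$-list has the form $\{t-\rho,t+\rho\}$ with $\rho\ge0$, and its loss under $p$ is
\begin{equation}\label{eq:null}
\E_p(|y-t|-\rho)^2=m_2+t^2+\rho^2-2\rho U(t)\ge m_2+t^2-U(t)^2\ge m_2-1+\eta^2/16 .
\end{equation}

\smallskip
\emph{The map.} Draw a uniform bit $v_0$ and let $b=\sigma+v_0\bmod2$. Let $z_i=\pm v_i$ for $0\le i\le N$, with independent uniform signs. With probability $1/(k-1)$ draw $y'$ from $p_b$. Otherwise draw $y'$ uniformly from the atoms $12,24,\dots,12(k-2)$. Output
\[
x=\frac1{\sqrt2}\Big(1,\frac z{\sqrt{q+1}}\Big),\qquad y=\frac{y'}{20k},\qquad\text{and set}\quad L_0=\frac{m_2-1+\eta^2/16}{400k^2(k-1)} .
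\]
In the rest of the proof, lists are written on the scale of $y'$.

\smallskip
\emph{Null case.} The bit $b$ is uniform and independent of $x$, so it suffices to consider a fixed $k$-list. If some atom has no entry within distance $3$, that atom alone contributes at least $9/(k-1)$ to the loss. This is enough, since $9\ge m_2-1+\eta^2/16$.

Otherwise at least $k-2$ entries are at least $9$, and these are at distance at least $6$ from $[-3,3]$. Clip the remaining entries to $[-3,3]$, or take $\{0\}$ if there are none. The result is a $2$-list whose loss is no larger than that of the original list at every label in $[-3,3]$. Now \eqref{eq:null} gives (a).

\smallskip
\emph{Planted case.} Let $t=\eta(z_0+\sum_{i=1}^Na_iz_i)$. Use the list made of $t-1$, $t+1$ and the $k-2$ atoms. After division by $20k$, each entry is a linear function of $x$. The coefficient vectors have norm at most $\sqrt{2.02}/(20k)$ for the first two entries and at most $12\sqrt2/20$ for the others, so all norms are below $1$.

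The variable $t/\eta$ is a sum of at most $q+1$ independent signs. Hence $|t|\le1/10$ and $\E t^4\le3\eta^4(q+1)^2\le0.03\,\eta^2$.

If $\sigma$ was not flipped, then $t\in Z_b$, and taking $u=t$ gives $U_b(t)\ge\sqrt{1+t^2}$. If it was flipped, then $u=t+\eta\in Z_b$ and $1+ut>0$, so \eqref{eq:tan} gives $U_b(t)\ge\sqrt{1+t^2-\eta^2}\ge\sqrt{1+t^2}-\eta^2$.

The bit $b$ is uniform because $v_0$ is. Conditioned on $y'$ being drawn from $p_b$, the expected loss is therefore at most
\begin{align*}
m_2+\E\big[t^2+1-2U_b(t)\big]
&\le m_2-1+\E\big(\sqrt{1+t^2}-1\big)^2+\frac{\eta^2}{50}\\
&\le m_2-1+\frac{\E t^4}4+\frac{\eta^2}{50}\ \le\ m_2-1+\frac{\eta^2}{32}.
\end{align*}
The atoms incur no loss. Thus $L_0-L^*\ge\eta^2/(12800k^3)$, which is at least $2\epsilon$ for a small enough absolute constant $c$.
\end{proof}

In the last two proofs we clip the learner's lists to $[-1,1]$. This does not increase the risk, and it bounds the loss by $4$.

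\begin{proof}[Proof of Theorem \ref{thm:sq}]
Apply Lemma \ref{lem:red} with $q=N$ and $v$ uniform on $\{0,1\}^N$, padding $x$ with zeros if $d>N+2$. Write $\E_a$ for the expectation with secret $a$, and $\E_{\mathrm{null}}$ for the expectation in the null case. For a query $\psi$, let $\bar\psi(v,\sigma)$ be its average over the randomness of the map. Then
\[
\E_a\psi-\E_{\mathrm{null}}\psi=0.98\ \E_v\Big[(-1)^{\ip av}\,\frac{\bar\psi(v,0)-\bar\psi(v,1)}2\Big].
\]
By Parseval's identity, $\sum_a(\E_a\psi-\E_{\mathrm{null}}\psi)^2\le1$.

Consider the oracle that answers $\E_{\mathrm{null}}\psi$ whenever this is within the tolerance, and answers $\E_a\psi$ otherwise. Fix the learner's randomness, and let $\bar h$ be its output when every answer is the null value. For all but at most $Q/\tau^2$ secrets, the learner receives exactly these answers and outputs $\bar h$.

If $\bar h$ is successful for the secret $a$, then by Lemma \ref{lem:red} the function $\psi=\cL(y,\bar h(x))/4$ satisfies $\E_{\mathrm{null}}\psi-\E_a\psi\ge\epsilon/4$. This holds for at most $16/\epsilon^2$ secrets. So the learner succeeds for at most $Q/\tau^2+16/\epsilon^2$ of the $2^N$ secrets. Averaging over its randomness proves the theorem.
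\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lpn}]
Pass the examples through the map of Lemma \ref{lem:red} and run the learner. With $O(\epsilon^{-2})$ further examples, estimate the risk of its output within $\epsilon/3$, with failure probability at most $1/12$. In the null case this risk is at least $L_0$. In the planted case it is at most $L_0-\epsilon$ with probability at least $3/4$. Comparing the estimate with $L_0-\epsilon/2$ gives the correct answer with probability at least $2/3$.
\end{proof}

\end{document}
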